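# On the Approximability of Rank-Revealing QR Factorisations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandrasekaran and Ipsen cast the rank-revealing QR (RRQR) factorisation as an optimisation problem: among the $n$ columns of a matrix, find $k$ whose smallest singular value is largest. We ask how closely a polynomial-time algorithm can approach this optimum.

Suppose the algorithm need only return $\gamma k$ columns, for a fixed $0<\gamma<1$. Then the threshold is exactly $1-\sqrt\gamma$. Every smaller fraction of the optimum can be attained, and attaining any larger fraction is NP-hard. This holds even for matrices with unit columns and orthogonal rows of equal length.

If $k-r$ columns are required, with $r=\lceil k^\mu\rceil$ and $1/2\le\mu<1$, the best ratio is $k/r$ up to a factor $k^\varepsilon$, unless NP ⊆ BPP. If all $k$ are required, the $k$th singular value is the best polynomial-time estimate of the optimal value, in the worst case and up to a factor $n^\varepsilon$, unless NP ⊆ P/poly. For matrices of full column rank, each result has a counterpart for minimising the norm of the trailing block.

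## 1 Introduction

An RRQR factorisation exhibits the numerical rank of a matrix by moving a well-conditioned set of columns to the front. The column pivoting of Businger and Golub [2] usually finds such a set, but it can miss by an exponential factor. Hong and Pan [3] proved that some $k$ columns always reproduce the $k$th singular value within a factor of order $\sqrt{k(n-k)}$.

Chandrasekaran and Ipsen [1] turned the task into precise optimisation problems. They expected exact solutions to be intractable, and designed hybrid algorithms that meet bounds of Hong–Pan type. Gu and Eisenstat [4] and Pan and Tang [5] obtained such bounds with threshold exchanges in polynomial time. See [6] for recent developments.

All these guarantees compare the chosen columns with a singular value. They leave open the possibility that an algorithm does far better on matrices that happen to contain excellent columns.

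Little has been proved against this possibility. Çivril and Magdon-Ismail [7] showed that maximising the smallest singular value is NP-hard and has no approximation scheme. Ipsen and Saibaba [8] give the inapproximability factor $2/\sqrt3$. There are also hardness results for maximal volume [9], the Frobenius norm residual [10] and Weaver's discrepancy problem [11], and there is an integrality gap for E-optimal design [12]. To our knowledge, only fixed constant factors have been excluded for the smallest singular value, and no lower bound matches an algorithm.

In this paper we obtain matching bounds. The main one shows that the constant in the restricted invertibility theorem of Bourgain and Tzafriri [13], as sharpened by Spielman and Srivastava [14], is a threshold of NP-hardness. It is NP-hard to tell a matrix that contains an orthonormal basis from one in which no large set of columns is noticeably better than a set of random vectors.

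The reduction is modelled on Feige's reduction for set cover [15]. Where he uses unrelated partitions of a set, we use unrelated orthogonal decompositions of a vector space. His constant $1-1/e$ for maximum coverage then gives way to $1-\sqrt\gamma$, the lower edge of the Marchenko–Pastur law [16]. The difficulty is that a selection may mix columns from many labels and spread them unevenly. We prove that neither helps.

## 2 The Problem

Let $M$ be a real matrix with $n$ columns and rank at least $k$, where $1\le k<n$. Inputs to algorithms are rational. Write
$$M\Pi=Q\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix},$$
after appending zero rows to $M$ if necessary. Let $S$ be the set of columns that $\Pi$ places in the leading block, and let $M_S$ be the corresponding submatrix. Then
$$\sigma_{\min}(R_{11})=\sigma_{\min}(M_S)=\min_{\|x\|=1}\|M_Sx\|.$$
The two problems of [1] are

$$\textbf{Problem I:}\quad\alpha_k(M)=\max_{|S|=k}\sigma_{\min}(R_{11}),\qquad\quad \textbf{Problem II:}\quad\beta_k(M)=\min_{|S|=k}\sigma_{\max}(R_{22}).$$

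We allow an algorithm to give up a few columns in return for accuracy. An algorithm for Problem I has *ratio $\rho$ with slack $r$* if it returns $k-r$ columns with $\sigma_{\min}(R_{11})\ge\alpha_k(M)/\rho$. For Problem II it must return $k+r$ columns with $\sigma_{\max}(R_{22})\le\rho\,\beta_k(M)$. By interlacing, a lower bound on the ratio for one slack also holds for every smaller slack, including zero.

A weaker task is to *estimate $\alpha_k$ within $\rho$*, that is, to return a number in $[\alpha_k/\rho,\alpha_k]$. Define
$$p(n)=\max_{k<n}\ \max_{\Omega}\ \min_{|S|=k}\|\Omega_S^{-1}\|,$$
where $\Omega$ ranges over the $k\times n$ matrices with orthonormal rows. Taking the leading right singular vectors of $M$ as the rows of $\Omega$ gives, as in [1, §9],
$$\sigma_k(M)/p(n)\le\alpha_k(M)\le\sigma_k(M).\tag{1}$$
So $p(n)$ is the best constant in the Hong–Pan theorem, and the singular value estimates $\alpha_k$ within $p(n)$.

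The function $p$ is non-decreasing, and $\sqrt n\le p(n)\le\sqrt{n^2/4+1}\le n$. Goreinov, Tyrtyshnikov and Zamarashkin [17] conjectured that $p(n)=\sqrt n$. The case $k=2$ is proved in [18].

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the two-norm, the Frobenius norm and the trace norm.

## 3 Overview of the Results

The first theorem is a short consequence of [14].

**Theorem 1.** Given $M$, $1\le\ell<k$ and $\varepsilon>0$, one can find $\ell$ columns with
$$\sigma_{\min}(M_S)\ge(1-\varepsilon)\bigl(1-\sqrt{\ell/k}\,\bigr)\,\alpha_k(M)$$
in deterministic time polynomial in the input size and $1/\varepsilon$.

Our main result says that this cannot be improved when $\ell$ is proportional to $k$.

**Theorem 2.** Fix $0<\gamma<1$ and $0<\varepsilon<\sqrt\gamma$. There is an integer $L$ with the following property. For $k\times Lk$ matrices $M$ with unit columns and $MM^T=LI$, it is NP-hard to distinguish between these cases:

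- (a) $M$ has $k$ orthonormal columns.
- (b) Every set $S$ of at least $\gamma k$ columns has $\sigma_{\min}(M_S)<1-\sqrt\gamma+\varepsilon$.

The entries of $M$ come from a fixed finite set of rationals.

In case (a) we have $\alpha_k=1$. Hence, unless P = NP, the best ratio for $\lceil\gamma k\rceil$ columns is $1/(1-\sqrt\gamma)$, up to an arbitrarily small constant.

With slack $r$, Theorem 1 gives the ratio $O(k/r)$. This remains essentially optimal down to $r=\sqrt k$.

**Theorem 3.** Fix $1/2\le\mu<1$ and $\varepsilon>0$. Unless NP ⊆ BPP, no randomised polynomial-time algorithm for Problem I has ratio $k^{1-\mu-\varepsilon}$ with slack $\lceil k^\mu\rceil$.

Without slack, the estimate (1) is essentially the best possible, whatever the growth of $p(n)$ turns out to be.

**Theorem 4.** Fix $\varepsilon>0$. Unless NP ⊆ P/poly, no polynomial-time algorithm estimates $\alpha_k$ within $p(n)\,n^{-\varepsilon}$ for all large $n$. Unless P = NP, none does so within $n^{1/2-\varepsilon}$.

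Section 4 proves Theorem 1, Sections 5–7 prove Theorem 2, and Section 8 proves Theorems 3 and 4. Section 9 carries them over to Problem II. We use four published results.

**(T1) Restricted invertibility** [14]. Let $F\ne0$ have $N$ columns, and let $0<s<1$. A deterministic polynomial-time greedy algorithm finds $\lfloor s^2\|F\|_F^2/\|F\|^2\rfloor$ columns with $\sigma_{\min}^2\ge(1-s)^2\|F\|_F^2/N$.

**(T2) Gap colouring** [19] **and parallel repetition** [20]. For some $\psi>0$ it is NP-hard to distinguish 3-colourable 5-regular graphs from those in which every 3-colouring leaves at least a fraction $\psi$ of the edges monochromatic. If a two-prover game has bounded alphabets and value bounded away from 1, the value of its $\nu$-fold repetition decreases exponentially in $\nu$, at a rate depending only on these bounds.

**(T3) Concentration** [21, Theorem 5.17]. Let $F$ be a real function of any number of independent Haar matrices in $SO(D)$. Suppose $F$ is $\Lambda$-Lipschitz for the $\ell_2$-sum of the Frobenius norms. Then
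$$\Pr(|F-\mathbb EF|\ge x)\le2e^{-(D-2)x^2/(24\Lambda^2)}.$$

**(T4) Small singular values** [22]. There are absolute constants $c,C>0$ such that, for $1\le j\le b/2$, a standard Gaussian $b\times b$ matrix has at least $j$ singular values below $Cj/\sqrt b$, with probability at least $1-Ce^{-cj^2}$.

## 4 A Type-I Algorithm

The bound (T1) is useful when the stable rank $\|F\|_F^2/\|F\|^2$ is at least $k$. We arrange this by weighting the columns and then truncating the large singular values. Related ways of discounting large singular values appear in [23].

> **Algorithm Weighted-I**
>
> 1. Solve the semidefinite program: maximise $\lambda$ subject to
> $$x\ge0,\quad \textstyle\sum_ix_i=k,\quad 0\preceq N\preceq\lambda I,\quad N\preceq M\operatorname{diag}(x)M^T,\quad \operatorname{tr}N\ge k\lambda.$$
> 2. With $q=\lceil n/\varepsilon\rceil$, form $M'$ by repeating column $i$ of $M$ exactly $\lceil qx_i\rceil$ times.
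> 3. Form $F$ from $M'$ by lowering every singular value above $\sqrt{q\lambda}$ to $\sqrt{q\lambda}$.
> 4. Apply (T1) to $F$ with $s=\sqrt{\ell/k}$, and keep $\ell$ of the selected columns.

*Proof of Theorem 1.* Let $x$ be the indicator of an optimal set, and let $N$ be $\alpha_k^2$ times the orthogonal projector onto the span of its columns. This pair is feasible with $\lambda=\alpha_k^2$. So the optimal $\lambda$ is at least $\alpha_k^2$.

Since $M'M'^T\succeq qN$ and $N\preceq\lambda I$, monotonicity of eigenvalues gives
$$\|F\|_F^2\ge q\operatorname{tr}N\ge qk\lambda .$$
Also $\|F\|^2\le q\lambda$, and $F$ has at most $qk+n$ columns. Step 4 therefore finds $\ell$ columns of $F$ with
$$\sigma_{\min}^2\ge(1-s)^2\,\frac{qk\lambda}{qk+n}\ge\frac{(1-s)^2\alpha_k^2}{1+\varepsilon}.$$
Now $F=CM'$ with $\|C\|\le1$. The selected columns thus come from distinct columns of $M$, and these obey the same bound. Carrying out the steps to polynomially many digits costs at most a further factor $1-\varepsilon/2$ in $\sigma_{\min}$. ∎

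## 5 The Hard Matrices

### The game

Given a 5-regular graph, join each of its edges to its two end points. Label each edge by one of its six proper 3-colourings, and each vertex by a colour. An incidence is satisfied if the two labels agree. Repeat this game $\nu$ times in parallel, with $\nu$ even.

The result is a bipartite graph on sets $U$ and $V$:

- Each $u\in U$ has degree $\Delta=2^\nu$ and $L=6^\nu$ labels $a$.
- Each $v\in V$ has degree $5^\nu$ and $3^\nu$ labels $b$.
- Each edge $uv$ carries a $2^\nu$-to-one map $\pi_{uv}$, and is satisfied by the labels $a,b$ if $\pi_{uv}(a)=b$.

The *value* of the game is the largest fraction of edges satisfied by one labelling. By (T2), for every $\tau>0$ there is a $\nu$ for which it is NP-hard to distinguish value 1 from value at most $\tau^6$.

### The matrix

Let $d$ be a large integer, and put
$$D=5^\nu d,\qquad k=D|V|=\Delta d|U|.$$
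The matrix $M$ has a block of $D$ rows for each $v\in V$. It is built from three ingredients.

- For each $v$, split $I_D$ into $D\times d$ blocks $J_{uv}$, one for each neighbour $u$.
- For each $u$, take an orthogonal Hadamard matrix $(H_{iv})$ of order $\Delta$, with columns indexed by the neighbours of $u$. Its entries $\pm\Delta^{-1/2}$ are rational.
- For each pair $c=(v,b)$, called a *class*, take a rotation $O_c\in SO(D)$.

For each $u$, each label $a$ of $u$ and each $i\le\Delta$, the matrix $M$ has a block $M_{uai}$ of $d$ columns. Its part in the rows of $v$ is
$$H_{iv}\,O_{v,\pi_{uv}(a)}\,J_{uv}$$
if $v$ is a neighbour of $u$, and zero otherwise. There are $Lk$ columns, all of unit norm. Repeated games and Hadamard matrices were also used in [9], for volume maximisation.

Because $H$ is orthogonal, $\sum_iM_{uai}M_{uai}^T$ is block diagonal. Its block at a neighbour $v$ is $O_{vb}J_{uv}J_{uv}^TO_{vb}^T$, where $b=\pi_{uv}(a)$. Moreover $\sum_uJ_{uv}J_{uv}^T=I_D$. Two facts follow for every choice of rotations.

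First, summing over all $u$ and $a$ gives $MM^T=LI$.

Second, suppose a labelling satisfies every edge, and let $S$ consist of the $k$ columns that carry its labels. Then $M_SM_S^T=I$, which is case (a) of Theorem 2.

It remains to choose the rotations so that a small value forces case (b).

## 6 Analysis for Random Rotations

In this section the $O_c$ are independent and Haar distributed. Fix a set $S$ of $\ell\le k$ columns, and put $Y=M_S$ and $W=Y^TY$.

**Proposition 5.** Let $(1-\sqrt\gamma)^2<\lambda<1$. There is a $\tau>0$, and for each $\nu$ there are $\eta>0$ and $d_0$, with the following property. If the game has value at most $\tau^6$, $d\ge d_0$ and $\ell\ge\gamma k$, then the expected number of eigenvalues of $W$ below $\lambda$ exceeds $\eta k$.

The constants do not depend on the game or on $S$. We argue by contradiction, and assume
$$\mathbb E\,\#\{\text{eigenvalues of }W\text{ below }\lambda\}\le\eta k.\tag{2}$$

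### Notation

The rows of $Y$ that belong to $v$ have the form
$$Y_v=\sum_bX_{vb},\qquad X_c=O_cB_c,$$
where the $D\times\ell$ matrices $B_c$ are deterministic. For fixed $v$, the $B_{vb}$ have disjoint sets of non-zero columns. Hence
$$\sum_c\|B_c\|_F^2=\ell,\qquad \|B_c\|^2\le\|Y\|^2\le L,\qquad \sum_cB_c^TB_c=\mathbb EW\preceq LI.\tag{3}$$

Put $s=\sqrt\gamma$, fix $z$ with $(1-s)^2<z<\lambda$, and let $K=1/(\lambda-z)>1$. Define
$$g(x)=\frac1{x-z}\quad\text{for }x\ge\lambda,\qquad g(x)=0\quad\text{for }0\le x<\lambda.$$
The functions $g(x)$, $\sqrt x\,g(x)$ and $xg(x)$ take values in $[0,K]$. For $c=(v,b)$ put
$$P=\mathbb E\,g(W),\qquad Z_c=\mathbb E\,X_c^TY_v\,g(W),\qquad t_c=\frac{\operatorname{tr}Z_c}{D},\qquad \theta_v=1-\sum_bt_{vb}.\tag{4}$$
Then $0\preceq P\preceq KI$ and $\|Yg(W)\|\le K$. Since $0\preceq Y_vg(W)Y_v^T\preceq KI$, we also have $|\theta_v|\le K$.

### An equation for each class

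We begin with integration by parts on the rotation group, a standard device in random matrix theory [24].

**Lemma 6.** For every $\delta>0$ there are $\eta\in(0,\delta]$ and $d_0$, depending only on $\delta,\nu,z,\lambda$, such that (2) and $d\ge d_0$ imply
$$\sum_{c=(v,b)}\bigl\|(1-t_c)Z_c-\theta_vB_c^TB_cP\bigr\|_*\le\delta k.\tag{5}$$

*Proof.* Let $0<\kappa<1$. We first treat the quantities (4) with $g$ replaced by $f(x)=1/(x-z-i\kappa)$. Fix $c=(v,b)$ and write
$$X=X_c,\quad G=f(W),\quad F=Y_vG,\quad N=FX^T,\quad T=I-Y_vGY_v^T.$$

Let $E$ be skew-symmetric. Under $O_c\mapsto e^{xE}O_c$, the derivatives of $X$ and $F$ at $x=0$ are $EX$ and $TEXG-NE^TF$. Haar measure is invariant, so the derivative of $X^TE^TF$ has mean zero:
$$\mathbb E\bigl[X^TE^TE^TF+X^TE^TTEXG-X^TE^TNE^TF\bigr]=0.$$
Sum this over $E=e_ie_j^T-e_je_i^T$, $i<j$. Using $\sum_EE^TAE=(\operatorname{tr}A)I-A^T$ and $X^TX=B_c^TB_c$, we obtain
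$$\mathbb E\Bigl[\Bigl(1-\frac{\operatorname{tr}N}D\Bigr)X^TF-\frac{\operatorname{tr}T}D\,B_c^TB_cG\Bigr]=\frac1D\,\mathbb E\bigl[X^TF-X^TT^TXG-X^TN^TF\bigr].\tag{6}$$

In this paragraph, constants may depend on $L$ and $\kappa$. Each matrix product in (6) has rank at most $D$ and norm $O(1)$. So the right side has trace norm $O(1)$. A change of all the rotations by total distance $x$ changes $Y$ by at most $\sqrt L\,x$ in Frobenius norm. By the resolvent identity, $\operatorname{tr}N/D$ and $\operatorname{tr}T/D$ are therefore $O(D^{-1/2})$-Lipschitz. By (T3) their mean absolute deviations are $O(1/D)$. Their means are $t_c$ and $\theta_v$, and substituting the means in (6) costs $O(1)$ in trace norm. There are at most $Lk/D$ classes. Thus, for $f$, the sum in (5) is $O(k/D)$.

Now we pass from $f$ to $g$. From here on, constants depend on $L$ and $K$ only. Take $\eta=\kappa^4$ and put $\Gamma=f(W)-g(W)$. We have $|f-g|\le K^2\kappa$ on $[\lambda,\infty)$, and $|f-g|\le1/\kappa$ elsewhere. So (2) gives $\mathbb E\|\Gamma\|_F^2=O(\kappa^2k)$. Define
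$$\xi_c^2=\mathbb E\|X_c^TY_v\Gamma\|_F^2+\mathbb E\|B_c^TB_c\Gamma\|_F^2 .$$
By (3), $\sum_c\xi_c^2=O(\kappa^2k)$.

The two matrices in this definition have rank at most $D$. Exchanging $f$ and $g$ therefore changes $Z_c$ and $B_c^TB_cP$ by at most $\sqrt D\,\xi_c$ in trace norm. It changes $t_c$ by at most $\xi_c/\sqrt D$, and $\theta_v$ by at most $\sum_b\xi_{vb}/\sqrt D$. For $g$, the two scalars are $O(1)$ and the two trace norms are $O(D)$. The sum in (5) thus changes by
$$O\Bigl(\sum_c(\sqrt D\,\xi_c+\xi_c^2)\Bigr)=O(\kappa k),$$
by the Cauchy–Schwarz inequality. Choose $\kappa$ small, and then $d_0$ large. ∎

### Heavy classes contribute little

Choose $\tau>0$ so small that
$$15K^3\sqrt\tau<s^2(1-s)\Bigl(1-\frac{(1-s)^2}z\Bigr).\tag{7}$$
This choice does not involve $\nu$. Take $\eta$ and $d_0$ from Lemma 6 with $\delta=\sqrt\tau$.

Call a class *heavy* if $\|B_c\|_F^2>\tau D$, and *light* otherwise. Put
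$$Z_v=\sum_bZ_{vb},\qquad A_v=\sum_{b:\,(v,b)\text{ light}}B_{vb}^TB_{vb}.$$

**Lemma 7.** If (2) holds, $d\ge d_0$ and the game has value at most $\tau^6$, then
$$\sum_v\|Z_v-\theta_vA_vP\|_*\le7K^3\sqrt\tau\,k.$$

*Proof.* For a light class,
$$|t_c|\le \|B_c\|_F\,K\sqrt D/D\le K\sqrt\tau\le1/2.$$
Divide its term in (5) by $1-t_c$, and use $\|\theta_vB_c^TB_cP\|_*\le K^2\|B_c\|_F^2$. This gives
$$\sum_{c\text{ light}}\|Z_c-\theta_vB_c^TB_cP\|_*\le(2+2K^3)\sqrt\tau\,k.\tag{8}$$

We split the heavy classes into a part of low rank and a part of small norm. Call $v$ *crowded* if it has more than $\tau^{-2}$ heavy classes. There are at most $|V|/\tau$ heavy classes, so at most $\tau|V|$ vertices are crowded. Call $u$ *busy* if $S$ contains more than $\tau^{-3}\Delta d$ of its columns. At most $\tau^3|U|$ vertices are busy. Write
$$\sum_{b:\,(v,b)\text{ heavy}}X_{vb}=Y_v'+Y_v''.$$
If $v$ is crowded, $Y_v''$ is the whole sum. Otherwise $Y_v''$ retains the columns of the busy vertices and is zero elsewhere.

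For uncrowded $v$, the range of $Y_v''$ lies in the span of the blocks $O_{vb}J_{uv}$ with $(v,b)$ heavy and $u$ busy. Hence
$$\sum_v\operatorname{rank}Y_v''\le\tau|V|D+d\,\tau^{-2}\cdot\tau^3\Delta|U|=2\tau k.$$
Also $\sum_v\|Y_v''\|_F^2\le k$.

Next, $\sum_v\|Y_v'\|_F^2=N'/\Delta$, where $N'$ counts the following pairs. The first member is a column of $S$ that belongs to a label $a$ of a vertex $u$ that is not busy. The second is an uncrowded neighbour $v$ of $u$ for which $(v,\pi_{uv}(a))$ is heavy.

To bound $N'$, label the vertices independently at random. Let $n_{ua}$ be the number of columns of $S$ that belong to $(u,a)$. A vertex $u$ that is not busy can be given each label $a$ with probability at least $\tau^3n_{ua}/(\Delta d)$. An uncrowded $v$ can be given each heavy label with probability at least $\tau^2$. On average at least $\tau^5N'/(\Delta d)$ edges are then satisfied. The game has $k/d$ edges and value at most $\tau^6$, so $N'/\Delta\le\tau k$.

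By Cauchy–Schwarz and $\|Yg(W)\|\le K$,
$$\sum_v\|(Y_v'+Y_v'')^TY_vg(W)\|_*\le\sqrt{\tau k}\cdot K\sqrt k+K\sqrt{2\tau k}\cdot\sqrt k\le3K\sqrt\tau\,k.$$
Take expectations and add (8). ∎

### An uneven selection does not help

*Proof of Proposition 5.* Write $\delta'=7K^3\sqrt\tau$, and put
$$m_v=\operatorname{tr}(A_vP)/D\ge0,\qquad \hat P=P(I+zP)^{-1}.$$
Since $\operatorname{tr}Z_v=D(1-\theta_v)$, Lemma 7 gives
$$\sum_vD\,|\theta_v(1+m_v)-1|\le\delta'k.\tag{9}$$

For $x\ge\lambda$ we have $xg(x)=1+zg(x)$. By (2), the matrix $\sum_vZ_v=\mathbb E\,Wg(W)$ therefore differs from $I+zP$ by at most $\eta k$ in trace norm. Multiply by the contraction $(I+zP)^{-1}$, take traces, and apply Lemma 7:
$$\ell-(\eta+\delta')k\le\sum_v\theta_v\operatorname{tr}(A_v\hat P).$$
Because $0\le\operatorname{tr}(A_v\hat P)\le Dm_v$, inequality (9) lets us replace $\theta_v$ by $1/(1+m_v)$:
$$\ell-(\eta+2\delta')k\le\sum_v\frac{\operatorname{tr}(A_v\hat P)}{1+m_v}.\tag{10}$$

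We claim that for all $m>0$ and $w\ge0$,
$$\frac{w}{(1+m)(1+zw)}\le\frac{(1-s)^3}z+\frac{s^3w}m.\tag{11}$$
We may assume $w>0$. Define $x,y>0$ by
$$x^2=\frac{zw}{(1+m)(1+zw)},\qquad y^2=\frac m{(1+m)(1+zw)}.$$
Cauchy–Schwarz gives $x+y\le1$, and Hölder's inequality gives
$$\frac{(1-s)^3}{x^2}+\frac{s^3}{y^2}\ge\frac1{(x+y)^2}\ge1.$$
Multiplying by the left side of (11) proves the claim.

Applied to the eigenvalues of $P$, inequality (11) says that for $m_v>0$
$$\frac{\hat P}{1+m_v}\preceq\frac{(1-s)^3}zI+\frac{s^3}{m_v}P.$$
Take the trace against $A_v\succeq0$ and sum over $v$. Terms with $m_v=0$ contribute nothing to (10), and $\sum_v\operatorname{tr}A_v\le\ell$. Hence
$$\ell-(\eta+2\delta')k\le\frac{(1-s)^3}z\,\ell+s^3k.$$
Since $(1-s)^3<z$ and $\ell\ge s^2k$, it follows that
$$s^2(1-s)\Bigl(1-\frac{(1-s)^2}z\Bigr)\le\eta+2\delta'\le15K^3\sqrt\tau .$$
This contradicts (7). ∎

## 7 Analysis for Fixed Rotations

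Proposition 5 concerns a single set $S$. We need rotations of constant size that serve all sets and all games at once. They exist because a bounded part of the game offers only $2^{O(d)}$ selections, while traces deviate from their means with probability $e^{-\Omega(d^2)}$.

*Proof of Theorem 2.* Put $\lambda_1=(1-\sqrt\gamma+\varepsilon)^2<1$, and fix $\lambda$ with $(1-\sqrt\gamma)^2<\lambda<\lambda_1$. Take $\tau$ from Proposition 5, then $\nu$ from Section 5, and then $\eta$ and $d_0$.

Let $\varphi:[0,L]\to[0,1]$ be continuous, equal to 0 on $[0,\lambda]$ and to 1 on $[\lambda_1,L]$. Choose a polynomial $q$, of degree $j$ say, with $|q-\varphi|\le\eta/3$ on $[0,L]$. For $Y=M_S$ write
$$\operatorname{tr}q(YY^T)=\sum_v\Phi_{v,S},$$
where $\Phi_{v,S}$ is the trace of the diagonal block at $v$.

The block $(v,v')$ of $YY^T$ vanishes unless $v$ and $v'$ have a common neighbour. So $\Phi_{v,S}$ depends only on the ball of radius $2j$ around $v$: on its structure, its selected columns and its rotations. Since $\|Y\|^2\le L$, it is an $O(\sqrt D)$-Lipschitz function of those rotations. Here and below, constants are independent of $d$ and of the game.

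The degrees are bounded. A greedy procedure therefore assigns a bounded number of *types* to the vertices of $V$, so that distinct vertices within distance $4j$ have distinct types. A *palette* specifies one rotation for each type and label, and hence determines all the $O_{vb}$. If the palette is Haar random, the rotations in any one ball are independent. So $\Phi_{v,S}$ has the same mean as in Section 6.

As the game, the types, $v$ and $S$ vary, only $2^{O(d)}$ different functions of the palette arise. Indeed, there are boundedly many possible balls, including their maps $\pi_{uv}$, neighbour orderings and types, and each ball carries $O(d)$ columns. By (T3), each function deviates from its mean by $\eta D/4$ or more with probability $e^{-\Omega(d^2)}$.

For a large constant $d\ge d_0$, some palette therefore avoids all these deviations. Rational matrices are dense in $SO(D)$, so some rational palette keeps all deviations below $\eta D/3$. This palette is a fixed finite object, and we build it into the reduction. The reduction is then deterministic and runs in polynomial time.

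A game of value 1 yields case (a), by Section 5. Now let the value be at most $\tau^6$, and suppose that some set $S$ of $\ell\ge\gamma k$ columns has $\sigma_{\min}(M_S)^2\ge\lambda_1$. Then $\ell\le k$ and $\operatorname{tr}\varphi(M_SM_S^T)=\ell$. For the same $S$, the random matrix $Y$ of Section 6 satisfies
$$\mathbb E\operatorname{tr}\varphi(YY^T)\ge\mathbb E\operatorname{tr}q(YY^T)-\tfrac13\eta k\ge\operatorname{tr}q(M_SM_S^T)-\tfrac23\eta k\ge\ell-\eta k.$$
On average, then, $W=Y^TY$ has at least $\ell-\eta k$ eigenvalues above $\lambda$. This contradicts Proposition 5, so case (b) holds. ∎

## 8 Little or No Slack

We now allow the reduction to lose a factor $n^\varepsilon$. At this price, any orthogonal matrix whose relevant submatrices are all ill-conditioned can be turned into a hard instance. Turning extremal examples into hardness is a familiar idea for constraint satisfaction [25]. Here it takes only the NP-complete problem PARTITION [26]: given positive integers $a_1,\dots,a_N$, are there signs with $\sum_i\pm a_i=0$?

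### The construction

Let $O$ be a rational matrix of order $n_0$ with singular values in $[1/2,2]$. Let $O_1$ consist of its first $k_0$ rows, and $O_2$ of the others.

The matrix $M$ acts on vectors $w=(x,f)$. Here $x\in\mathbb R^{n_0}$, and $f$ has a pair of components $f_{ji}^+,f_{ji}^-$ for each $j\le n_0-k_0$ and $i\le N$. Put $u_{ji}=f_{ji}^++f_{ji}^-$ and $\Lambda=n_0\sum_ia_i$. The product $Mw$ consists of $O_1x$ and, for each $j$, the $N+1$ numbers
$$b_j=(O_2x)_j+n_0\sum_ia_i(f_{ji}^+-f_{ji}^-),\qquad c_{ji}=\Lambda(u_{ji}-u_{jN})\ \ (i<N),\qquad c_{jN}=u_{jN}.$$
Thus $M$ has $k=k_0+(N+1)(n_0-k_0)$ rows and $n=n_0+2N(n_0-k_0)$ columns.

For $0\le r<k_0$, consider the submatrices of $O$ that have $k_0-r$ columns and use all rows of $O_1$ and at most $r$ rows of $O_2$. Let $\omega_r$ be the largest $\sigma_{\min}$ among them.

**Lemma 8.** If the PARTITION instance is solvable, then $\alpha_k(M)\ge1/(\sqrt N+5)$. Otherwise $\alpha_{k-r}(M)\le\omega_r+2/n_0$.

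*Proof.* Given a solution, select all columns of $x$, and from each pair the column with the sign given to $a_i$. These are $k$ columns. Let $w$ be supported on them.

Since $u_{ji}=c_{jN}+c_{ji}/\Lambda$ for $i<N$, we have $\|f\|\le(\sqrt N+1)\|c\|$. Since $\sum\pm a_i=0$, we also have $\|b-O_2x\|\le\|c\|$. Hence $\|x\|\le2\|Ox\|\le4\|Mw\|$, and $\|w\|\le(\sqrt N+5)\|Mw\|$.

Now suppose there is no solution, and let $S$ be a set of $k-r$ independent columns. The columns $f_{ji}^\pm$ with a given $j$ are supported in $N+1$ rows, so $S$ contains at most $N+1$ of them. Let $J$ be the set of $j$ for which it contains at most $N-1$. By counting, $S$ contains at least $k_0-r+2|J|$ columns of $x$.

Let $O_J$ consist of $O_1$ and the rows of $O_2$ indexed by $J$. There is a unit vector $x$, supported on $S$, with $\|O_Jx\|\le\omega_r$. For $|J|\le r$ this follows from the definition of $\omega_r$. For $|J|>r$ the selected columns outnumber the rows of $O_J$.

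Extend $x$ to a vector $w$ supported on $S$, as follows.

- If $j\in J$, put $f_{ji}^\pm=0$ for all $i$.
- If $j\notin J$ and $S$ contains both columns of some pair, use that pair with $f_{ji}^+=-f_{ji}^-$ to make $b_j=0$. All $c_{ji}$ vanish.
- Otherwise $S$ contains exactly one column of each pair. Give these components a common value $u$ that makes $b_j=0$. Since $|\sum\pm a_i|\ge1$, we have $|u|\le|(O_2x)_j|/n_0$. Among the $c_{ji}$, only $c_{jN}=u$ can be non-zero.

Then $\|w\|\ge1$ and $\|Mw\|\le\omega_r+2/n_0$. ∎

From now on, $n_0$ is the least power of 4 above $N^A$, for a large constant $A$, and $N$ is large. Both $k$ and $n$ lie between $n_0$ and $3Nn_0$.

### Slack at least $\sqrt k$

*Proof of Theorem 3.* Take $k_0=n_0/2$ and $r=\lceil k^\mu\rceil$. For large $A$ we have $\sqrt{n_0}\le r=o(n_0)$. We claim that a Haar orthogonal matrix has $\omega_r=O(r/n_0)$ with probability at least $1-2^{-n_0}$.

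Adding rows can only increase $\sigma_{\min}$, so consider a fixed submatrix of size $(k_0+r)\times(k_0-r)$. Its smallest singular value is distributed as $\min_x\|G_1x\|/\|Gx\|$. Here $G$ is a standard Gaussian $n_0\times(k_0-r)$ matrix, $G_1$ consists of its first $k_0+r$ rows, and $G_2$ of the rest.

Let $q=C_1r$ for a large integer constant $C_1$. Apply (T4) with $j=q+2r$ to the leading square block of $G_1$. Intersect the resulting singular subspace with the null space of the other $2r$ rows of $G_1$. This gives orthonormal vectors $x_1,\dots,x_q$, depending only on $G_1$, with $\|G_1x_i\|=O(r/\sqrt{n_0})$. The failure probability is at most $Ce^{-cq^2}$.

The sum $\sum_i\|G_2x_i\|^2$ is chi-squared with $q(k_0-r)$ degrees of freedom. Except with probability $e^{-\Omega(qn_0)}$, some $x_i$ therefore has $\|G_2x_i\|^2\ge(k_0-r)/2$. For large $C_1$ the two failure probabilities total less than $8^{-n_0}$. There are at most $4^{n_0}$ submatrices, which proves the claim.

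In randomised polynomial time we can produce a rational $O$ that, with probability $0.99$, lies within $1/n_0$ of a Haar matrix. By Lemma 8, an unsolvable instance then has, with high probability,
$$\alpha_{k-r}=O(r/n_0)=O(Nk^{\mu-1}).$$
On a solvable instance, the supposed algorithm returns $k-r$ columns with $\sigma_{\min}\ge k^{\mu-1+\varepsilon}/(\sqrt N+5)$. For $A>2/\varepsilon$ these outcomes can be told apart, which puts PARTITION in BPP. ∎

### No slack

We first show that $p(n)$ cannot jump.

**Lemma 9.** For $n\ge16$, $\;p(n)\le7\,p(n-\lfloor n/8\rfloor)$.

*Proof.* Let $\Omega$ be $k\times n$ with orthonormal rows. Complementary square blocks of an orthogonal matrix have the same smallest singular value, by the CS decomposition. So we may assume $k\ge n/2$.

By (T1) with $s=1/2$, some $j=\lfloor n/8\rfloor$ columns have $\sigma_{\min}^2\ge1/8$. Move them to the front and triangularise them:
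$$\begin{pmatrix}R&B\\0&\Omega'\end{pmatrix},\qquad\|R^{-1}\|\le3,\quad\|B\|\le1.$$
The matrix $\Omega'$ has orthonormal rows and $n-j$ columns. Add the best $k-j$ of these columns to the first $j$. The inverse of the resulting block triangular matrix has norm at most $3+p(n-j)+3p(n-j)\le7p(n-j)$. ∎

*Proof of Theorem 4.* Iterating Lemma 9 gives $p(n)\le p(3Nn_0)\le N^Cp(n_0)$, for an absolute constant $C$.

Take a matrix that attains $p(n_0)$, and let $k_0$ be its number of rows. Complete it to an orthogonal matrix, and round this within $1/n_0$ to obtain $O$. The result has polynomially many bits and depends only on $N$, so it may be given as advice. We have $\omega_0\le1/p(n_0)+1/n_0$. Lemma 8 thus separates the cases
$$\alpha_k\ge\frac1{\sqrt N+5}\qquad\text{and}\qquad\alpha_k\le\frac4{p(n_0)}.$$
For $A>(C+1)/\varepsilon$, the quotient of these bounds exceeds $p(n)n^{-\varepsilon}$. An estimate within that factor would put PARTITION in P/poly.

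For the second assertion, let $O$ be an orthogonal Hadamard matrix and $k_0=1$. No advice is needed, and $\omega_0=n_0^{-1/2}$. The quotient is at least $\sqrt{n_0}/(3\sqrt N+15)$, which exceeds $n^{1/2-\varepsilon}$ for $A>2/\varepsilon$. ∎

## 9 Unification

The unification principle of [1] converts Problem II into Problem I. For $M$ of full column rank put $M^\sharp=M(M^TM)^{-1}$. This matrix is rational and computable in polynomial time, and $(M^\sharp)^\sharp=M$.

The Gram matrix of $M^\sharp$ is $(M^TM)^{-1}$. Its principal submatrix on the complement $\bar S$ of $S$ is $(R_{22}^TR_{22})^{-1}$. Therefore
$$\sigma_{\max}(R_{22})=1/\sigma_{\min}(M^\sharp_{\bar S}),\qquad\beta_k(M)=1/\alpha_{n-k}(M^\sharp).$$

Our hard matrices acquire full column rank if we append the rows $\xi I_n$. This changes each $\sigma_{\min}(M_S)$ by at most $\xi$, so $\xi=1/n$ preserves all the gaps above. For matrices of full column rank, Theorems 1–4 now give the following.

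1. Problem II with slack $r$, $0<r<n-k$, can be solved in polynomial time with ratio
$$(1+\varepsilon)\Big/\Bigl(1-\sqrt{1-r/(n-k)}\Bigr).$$
2. If $r$ is a fixed fraction of $n-k$, replacing $1+\varepsilon$ by $1-\varepsilon$ makes the problem NP-hard.
3. If $r=\lceil(n-k)^\mu\rceil$ with $1/2\le\mu<1$, the ratio $(n-k)^{1-\mu-\varepsilon}$ is unattainable unless NP ⊆ BPP.
4. The value $\beta_k$ cannot be estimated within $p(n)n^{-\varepsilon}$ unless NP ⊆ P/poly, nor within $n^{1/2-\varepsilon}$ unless P = NP. The singular value $\sigma_{k+1}(M)$ estimates it within $p(n)$.

## 10 Conclusion

Chandrasekaran and Ipsen replaced their optimisation problems by bounds in terms of singular values. Under standard complexity assumptions, little is lost by this in the worst case. With proportional slack, the constant of restricted invertibility is the exact approximation threshold. With slack down to $\sqrt k$ it gives the right exponent. Without slack, no efficient estimate of the optimum beats the singular value by a power of $n$.

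Two questions remain. We have not determined $p(n)$; the conjecture of [17] would place the threshold in Theorem 4 at $\sqrt n$. Also, the upper bound (1) estimates the optimal value but does not find the columns. For slack below $\sqrt k$, finding them may be harder than our lower bounds show.
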